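\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CV}{\operatorname{CV}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\Tb}{\overline{T}}

\title{Retraining after cross-validation for support vector classification:
inconsistency and a safe search region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In support vector classification (SVC), the hyperparameters are usually chosen by $T$-fold cross-validation, and the classifier is then retrained on the whole sample. We prove that, for the Gaussian kernel, this procedure is not universally consistent, even when the cross-validation problem is solved to global optimality. In every dimension there is a distribution with noiseless labels on which, along a sequence of sample sizes, the cross-validation error and the true errors of all the fold classifiers tend to zero, while the retrained classifier misclassifies $99\%$ of the population. One distribution serves for every number of folds, every constant rescaling of the hyperparameters, every tie-breaking rule and all the usual margin-based validation losses, on polynomial grids as well as in the continuous bilevel model. We also locate the failure. For $n$ points in dimension $d$, it occurs as soon as the search reaches the penalty $n^3$ together with a bandwidth $o(n^{-1/d})$. If the penalty is polynomially bounded and the bandwidth is kept of larger order than $n^{-1/d}\sqrt{\log n}$, then hinge-loss cross-validation with retraining is universally consistent. For linear SVC, we show that the fold classifiers can be perfect while every value of the regularization parameter fails on the whole sample.
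\end{abstract}

\section{Introduction}

Support vector classification (SVC) \cite{CV95} with the Gaussian kernel has two hyperparameters, the penalty $C$ and the bandwidth $h$. The standard recipe \cite{HCL} is to minimize the $T$-fold cross-validation error (CV error) over a grid, and then to train a new classifier on all the data with the selected values. Kunapuli et al.\ \cite{KBHP} replace the grid search by a bilevel program. For linear SVC, Li, Li and Zemkoho \cite{LLZ} solve such a program by a relaxation method, multiply the selected $C$ by $T/(T-1)$, retrain, and report good test errors. In each of these methods, the optimization concerns $T$ classifiers which are then discarded. The classifier that is returned has never been validated.

The existing theory largely avoids this last step. Steinwart \cite{St02} proves that SVC is universally consistent for suitable deterministic hyperparameters, that is, its error tends to the Bayes error for every distribution. Steinwart and Christmann \cite{SC} extend this to hyperparameters chosen on a validation set, but they keep the classifier that was validated. Maillard et al.\ \cite{MAL} obtain guarantees by aggregating validated classifiers. Lecu\'e and Mitchell \cite{LM} treat the retrained estimator under a stability assumption, and point out that retraining can fail for specially constructed learning rules. Aghbalou et al.\ \cite{APS} show that the $T$-fold estimate of the risk of a stable learner can have a nonvanishing bias. Loog et al.\ \cite{LVM} show that empirical risk minimizers can get worse with more data. As far as we know, none of this work decides whether the standard recipe for SVC is universally consistent.

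This leaves a basic question for bilevel hyperparameter optimization. Suppose that the cross-validation problem could be solved to global optimality. Would the classifier returned to the user be good, at least for large samples?

In this paper, we show that it need not be. When the kernel is narrow, the bias term decides almost all predictions, as observed by Keerthi and Lin \cite{KL}. We build clusters of very small probability that make the bias positive on every training set and negative on the whole sample. The main challenge is to force cross-validation into this regime, because all other pairs $(C,h)\in(0,\infty)^2$ have to be excluded, including wide kernels with arbitrarily large penalties. We do this by bounding the number of oscillations of a Gaussian classifier with a bias term. The bound adapts the classical Rolle argument for exponential sums \cite{Ka}. The analysis of the clusters uses the flat limit of kernel interpolation \cite{DF}.

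Our contributions are the following. Firstly, we prove that Gaussian SVC with cross-validation and retraining is not universally consistent (Theorem \ref{thm:main}). Its error can be arbitrarily close to one, although the Bayes error is zero and the fold classifiers are nearly perfect. Secondly, for an unrestricted search, neither a number of folds growing like $n^{1/7}$ nor any prescribed sequence of rescaling factors removes the failure (Theorem \ref{thm:grow}). Thirdly, we give a search region on which hinge-loss cross-validation with retraining is universally consistent (Theorem \ref{thm:safe}). Its bandwidth floor matches the negative result up to a factor $\sqrt{\log n}$. Finally, for the linear model of \cite{LLZ}, we show that there may be no good value of $C$ to retrain with (Theorem \ref{thm:linear}).

Section \ref{sec:model} describes the procedure, and Section \ref{sec:constr} builds the samples on which it fails. Section \ref{sec:fail} proves the inconsistency. Sections \ref{sec:safe} and \ref{sec:linear} treat the safe search region and the linear model. Section \ref{sec:concl} lists what remains open.

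\medskip
\noindent{\bf Notations.} We write $u_+=\max(u,0)$ and $k_h(x,x')=\exp(-\|x-x'\|_2^2/h^2)$. The reproducing kernel Hilbert space of $k_h$ on $\R^d$ is $H_h$, with norm $\|\cdot\|_h$. A number $a$ is identified with the point $(a,0,\dots,0)\in\R^d$. For a distribution $P$ of $(x,y)$ with $y\in\{\pm1\}$, the risk of a function $f$ is $R(f)=P(\operatorname{sign}f(x)\ne y)$, where $\operatorname{sign}0=1$, and $R^*=\inf_fR(f)$ is the Bayes risk. Samples are counted with multiplicity. A half-integer is an element of $\mathbb Z+\frac12$.

\section{Cross-validation with retraining for SVC}\label{sec:model}

We first recall the training problem and its optimality conditions. We then state the complete procedure.

\subsection{The lower-level problem}

Given a sample $S$ in $[0,1]^d\times\{\pm1\}$ and $C,h>0$, a \emph{solution for $(S,C,h)$} is a function $f=g+b$ such that $(g,b)$ solves
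\begin{equation}\label{eq:svc}
\min_{g\in H_h,\ b\in\R}\ \frac12\|g\|_h^2+C\sum_{(x,y)\in S}\bigl(1-y(g(x)+b)\bigr)_+ .
\end{equation}
The bias $b$ may not be unique, and our results hold for every choice of it. We also use problem \eqref{eq:svc} with $b$ held fixed.

Suppose that each distinct point $a$ of $S$ has a single label $y_a$, and let $n_a$ be its multiplicity. Whether $b$ is free or fixed, the KKT conditions give $g=\sum_ac_ak_h(a,\cdot)$ with
\begin{equation}\label{eq:kkt}
0\le y_ac_a\le Cn_a,\qquad
c_a\ne0\ \Rightarrow\ y_af(a)\le1,\qquad
y_af(a)<1\ \Rightarrow\ y_ac_a=Cn_a .
\end{equation}
If $b$ is free, then also $\sum_ac_a=0$. If $b$ is fixed, put $q(b)=\sum_ac_a$. By duality, the optimal value for fixed $b$ is
\[
\Phi(b)=\max_{0\le y_ac_a\le Cn_a}\ \sum_a(y_a-b)c_a-\frac12\Bigl\|\sum_ac_ak_h(a,\cdot)\Bigr\|_h^2 .
\]
Hence $-q(b)$ is a subgradient of the convex function $\Phi$ at $b$, and every optimal bias $b^*$ satisfies
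\begin{equation}\label{eq:test}
q(b)<0\ \Rightarrow\ b^*\le b,\qquad\qquad q(b)>0\ \Rightarrow\ b^*\ge b .
\end{equation}

\subsection{The upper-level problem and the retraining step}

Let $\Omega$ consist of the first $n$ terms of an i.i.d.\ sequence with law $P$. Its indices are divided, independently of the data, into folds $\Omega_1,\dots,\Omega_T$ of size $\lfloor n/T\rfloor$ or $\lceil n/T\rceil$. The $t$-th training set is $\Ob_t=\Omega\setminus\Omega_t$, and the \emph{fold classifier} $f^t_{C,h}$ is a solution for $(\Ob_t,C,h)$. The CV error is
\[
\CV(C,h)=\frac1n\sum_{t=1}^T\sum_{(x,y)\in\Omega_t}\ell\bigl(yf^t_{C,h}(x)\bigr).
\]
Here the \emph{validation loss} $\ell:\R\to[0,\infty)$ is any function with $\ell(u)\ge1$ for $u<0$ and $\ell(u)\le(1-u)_+$ for $u>0$. This covers the misclassification loss, with either convention at $u=0$, and the hinge, squared hinge and ramp losses.

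\begin{algo}[Cross-validation with retraining]\label{alg}
Given $T$, $\ell$, a search set $\Theta_n\subset(0,\infty)^2$ and $K\ge1$:
\begin{enumerate}
\item Select $(\widehat C,\widehat h)\in\Theta_n$ with $\CV(\widehat C,\widehat h)\le\inf_{\Theta_n}\CV+\frac1{2n}$.
\item Choose $C'$ and $h'$ such that $C'/\widehat C$ and $h'/\widehat h$ lie in $[1/K,K]$.
\item Return a solution $\widehat f$ for $(\Omega,C',h')$.
\end{enumerate}
\end{algo}

The tolerance in Step 1 allows for an infimum that is not attained. For the misclassification loss, Step 1 selects an arbitrary global minimizer. Step 2 covers $C'=\widehat C$ as in \cite{HCL}, the factor $T/(T-1)$ of \cite{LLZ}, and the factor $(T-1)/T$ that preserves the weight of the mean loss.

\section{Construction of the samples}\label{sec:constr}

Our distribution has almost all of its mass on $U=[\frac12,1]\times[0,1]^{d-1}$, where the label is $+1$. The rest is carried by labelled atoms in the interval $(0,\frac12)$ of the first axis. These are added in stages, one for each bad sample size. In this section, we describe a single stage.

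\subsection{Five types of blocks}

A \emph{design} consists of
\begin{itemize}
\item a set of $r_0\ge0$ labelled points of $(0,\frac12)$, called \emph{old atoms};
\item positive integers $M,m,N$ and a half-integer $J\in(0,M)$;
\item $2M+3$ distinct \emph{centers} in $(0,\frac12)$, all to the left of the old atoms.
\end{itemize}
Given a design and two scale parameters $\nu>1$ and $0<\rho\le\nu^{-1/d}$, put
\begin{equation}\label{eq:par}
r=r_0+9M+5,\quad \bar s=2m+r+2,\quad \Gamma=2^{\bar s+4}N,\quad
\theta=\nu^{-0.6},\quad \eta=\nu^{-0.1}.
\end{equation}
At each center we place one of the \emph{blocks} of Table \ref{tab}, with the comb at the leftmost center. The light atoms of the comb are called \emph{teeth}, and the light atom of a switch is its \emph{trigger}. There are exactly $r$ atoms outside the comb.

\begin{table}[ht]
\centering
\caption{The blocks. Positions are relative to the center and in units of $\rho$. Labels are in parentheses.}\label{tab}
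\medskip
\begin{tabular}{lcll}
\toprule
Block & Copies & Heavy atoms & Light atoms\\
\midrule
comb & $1$ & $\Gamma^{2i}\ (-)$, $0\le i\le m$ & $\Gamma^{2i-1}\ (+)$, $1\le i\le m$\\
bridge & $M$ & $\pm\frac12\ (-)$ & $0\ (-)$, $\ \pm\frac34\ (+)$\\
pair & $1$ & $0\ (+)$, $\ \nu^{-1.3}\ (-)$ & none\\
switch & $M$ & $0\ (+)$, $\ \pm\theta\ (-)$ & $\theta/(1+\eta)\ (-)$\\
counterweight & $1$ & $0\ (-)$, $\ \pm\theta/\sqrt{M+\eta J}\ (+)$ & none\\
\bottomrule
\end{tabular}
\end{table}

Each old atom, and the set $U$, is also regarded as a block. Let $3\sigma$ be the smallest distance between two of the following: the centers, the old atoms, $0$ and $\frac12$. For large $\nu$, every new atom is within $\sigma$ of its center, so different blocks are at distance at least $\sigma$.

The comb will force cross-validation to select $h=O(\rho)$. The bridges will force $h>\rho/4$, and the pair will force a large $C$. In that range the switches and the counterweight pull the bias in opposite directions, and the number of triggers in the sample decides which side wins.

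\subsection{Regular samples}

Call an atom \emph{hidden} if it occurs in $\Omega_1$ but not in $\Ob_1$. Let $j(S)$ be the number of distinct triggers that occur in $S$.

\begin{definition}
A sample $\Omega$ of size $n$, divided into folds, is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] We have $n\le\nu$. Every sample point is an atom or a point of $U$, with the prescribed label. Every fold contains all old atoms and a point of $U$.
\item[(R2)] Every fold contains all heavy atoms. At most $N$ sample points are heavy or light atoms.
\item[(R3)] In $\Ob_1$, the positive atom of the pair occurs at least twice as often as the negative one.
\item[(R4)] At least $r+4$ teeth are hidden.
\item[(R5)] The three light atoms of some bridge are hidden.
\item[(R6)] $j(\Ob_t)<J<j(\Omega)$ for $t=1,\dots,T$.
\end{itemize}
\end{definition}

For a parameter $\mu>0$, we give mass $1/n$ to each light atom, $3\mu/n$ to the positive atom of the pair, and $\mu/n$ to every other heavy atom. Let $L/n$ be the sum of these masses.

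\begin{lemma}\label{lem:prob}
Given $\gamma\in(0,1)$ and $r_0$, there is a constant $A_0$ with the following property. For every integer $\Tb\ge2$, one can choose $M,m,N,J,\mu$, independently of $n$, such that $L\le A_0\Tb^5\log\Tb$ and, for $2\le T\le\Tb$, a sample of size $n$ from any distribution with the above masses satisfies {\rm(R2)--(R6)} with probability at least $1-\gamma-\Tb L/n$.
\end{lemma}

\begin{proof}
The number of heavy or light sample points in a fold is binomial with success probability $L/n$. Its law is within $L/n$ in total variation of the Poisson law with the same mean \cite{BH}. At the cost of $\Tb L/n$, we may therefore assume that the multiplicities of these atoms in the folds are independent Poisson variables.

Put $p_t=|\Omega_t|/n\in[1/(2\Tb),2/3]$. A light atom occurs in $\Omega_t$ but not in $\Ob_t$ with probability $e^{-1}(e^{p_t}-1)\ge1/(6\Tb)$. We choose large constants $A_1,A_2,A_3$ in this order, depending only on $\gamma$ and $r_0$, so that each of the six failure probabilities below is at most $\gamma/6$.

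Let $M=\lceil A_1\Tb^3\rceil$. Then (R5) fails with probability at most $\exp(-M/(6\Tb)^3)$. The variables $j(\Omega)$ and $j(\Ob_t)$ are binomial with $M$ trials, and with success probabilities $1-e^{-1}$ and at most $1-e^{-1}-1/(6\Tb)$. Let $J$ be a half-integer nearest to $M(1-e^{-1}-1/(12\Tb))$. By Hoeffding's inequality, (R6) fails with probability at most $(\Tb+1)\exp(-cM/\Tb^2)$, for an absolute constant $c>0$.

Let $m=\lceil A_2\Tb^4\rceil$. The number of hidden teeth is binomial with mean at least $A_2\Tb^3/6\ge2(r+4)$, so Chebyshev's inequality gives (R4). Let $\mu=A_3\Tb\log\Tb$. A given heavy atom is missing from a given fold with probability at most $\Tb^{-A_3/2}$. A union bound over the $O(\Tb^5)$ such events gives the first part of (R2). The multiplicities in (R3) have means $3\lambda$ and $\lambda$ with $\lambda\ge\mu/3$, so Chebyshev's inequality gives (R3). Finally, $L=O(\Tb^5\log\Tb)$, and Markov's inequality gives the second part of (R2) with $N=\lceil6L/\gamma\rceil$.
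\end{proof}

\section{Failure of universal consistency}\label{sec:fail}

The proof has three parts. We first locate all hyperparameters that make no validation error on a regular sample (Proposition \ref{pro:loc}). We then determine the sign of the bias for such hyperparameters (Proposition \ref{pro:bias}). Combining the two settles one stage (Proposition \ref{pro:stage}), and the main result follows by stacking the stages.

Up to and including Proposition \ref{pro:stage}, the design and $K$ are fixed, $\Omega$ is regular, and $\nu$ is sufficiently large. Implied constants and thresholds for $\nu$ may depend on $d$, $K$ and the design. They do not depend on $\rho$, $C$, $h$ or the sample.

\subsection{Location of the upper-level solutions}

We say that $f$ \emph{alternates} on points $x_1<\dots<x_l$ if the numbers $(-1)^if(x_i)$ are all nonnegative or all nonpositive.

\begin{lemma}\label{lem:osc}
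There is $\delta\in(0,\frac12]$, depending only on $\bar s$, with the following property. Let $f(x)=b+\sum_ac_ae^{-(x-a)^2}$ be a finite sum on $\R$. Let $s\le\bar s$, let $t_1,\dots,t_s\ge0$, and put
\[
Q_\iota(t)=t^\iota(t-1)^2\prod_{i=1}^s(t-t_i),\qquad \iota=1,2.
\]
Suppose that
\begin{equation}\label{eq:pos}
\sum_ac_aQ_\iota(a)e^{-(x-a)^2}>0\qquad\text{for all }x\in[0,\delta]\text{ and }\iota=1,2.
\end{equation}
Then $f$ does not alternate on $s+6$ points of $[0,\delta]$.
\end{lemma}

\begin{proof}
We first choose $\delta$ so that, for all such polynomials,
\begin{equation}\label{eq:int}
(-1)^{\iota+s}\int_\R Q_\iota(t)e^{-(x-t)^2}\,dt>0\qquad\text{for }x\in[0,\delta].
\end{equation}
After division by $1+t_i$, the factor $t-t_i$ becomes $\lambda_it-(1-\lambda_i)$ with $\lambda_i\in(0,1]$. Allow all $\lambda_i\in[0,1]$, and call the resulting polynomial $Q$. For $t>0$,
\[
(-1)^{\iota+s}Q(-t)=t^\iota(t+1)^2\prod_i(\lambda_it+1-\lambda_i)>|Q(t)|.
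\]
This gives \eqref{eq:int} at $x=0$. The integral is continuous in $(x,\lambda_1,\dots,\lambda_s)$ and $[0,1]^s$ is compact, so a suitable $\delta$ exists.

Now choose $\iota$ with $(-1)^{\iota+s}b\ge0$. Write $D=d/dx$ and
\[
F(x)=e^{x^2}f(x)=\frac b{\sqrt\pi}\int_\R e^{2tx-t^2}\,dt+\sum_ac_ae^{2ax-a^2}.
\]
The operator $Q_\iota(D/2)$ multiplies $e^{2tx}$ by $Q_\iota(t)$. By \eqref{eq:pos} and \eqref{eq:int}, we get $Q_\iota(D/2)F>0$ on $[0,\delta]$. This operator is a product of at most $s+4$ factors $D/2-t=\frac12e^{2tx}De^{-2tx}$ with $t$ real. By the mean value theorem, such a factor turns a function that alternates on $l$ points of $[0,\delta]$ into one that alternates on $l-1$ points. If $f$ alternated on $s+6$ points, then $Q_\iota(D/2)F$ would alternate on two points, which contradicts its positivity.
\end{proof}

Call $(C,h)$ \emph{error-free} if $yf^1_{C,h}(x)\ge0$ for all $(x,y)\in\Omega_1$. Put $\Lambda=\Gamma^{2m}/\delta$.

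\begin{lemma}\label{lem:comb}
If $(C,h)$ is error-free, then $h<\Lambda\rho$.
\end{lemma}

\begin{proof}
Suppose that $h\ge\Lambda\rho$. Restrict $f=f^1_{C,h}$ to the first axis, take the center of the comb as the origin, and take $h$ as the unit of length. Then $f$ has the form in Lemma \ref{lem:osc}, where $a$ runs over the first coordinates of the points of $\Ob_1$. The restriction multiplies the coefficients of the points of $U$ by positive factors, and does not change those of the atoms. All $a$ are positive, and the comb lies in $(0,\delta]$.

Let $z$ be the rightmost tooth that occurs in $\Ob_1$ and has $f(z)<0$. If there is none, let $z=0$. Let $p$ be the number of teeth that occur in $\Ob_1$ and lie to the right of $z$. List the coordinates $a\ge z$ in increasing order, and place a root $t_i$ midway between any two consecutive ones with different labels. The comb contributes at most $2p+1$ roots. Each of the $r$ other atoms contributes at most one more, and so does $U$. Hence
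\[
s\le2p+r+2\le\bar s .
\]
The last coordinate has label $+1$. Therefore $c_aQ_\iota(a)\ge0$ for every $a\ge z$, with equality only if $c_a=0$ or $a=1$.

We check \eqref{eq:pos}. Suppose first that $z=0$. The coefficients are not all zero, since otherwise \eqref{eq:kkt} would give both $b\ge1$ and $b\le-1$. Before the restriction they sum to zero, so both labels carry a nonzero coefficient. One of the two corresponding coordinates differs from $1$, and \eqref{eq:pos} follows.

Suppose now that $z>0$. Then $c_z\ge C$ by \eqref{eq:kkt}, and $Q_\iota(z)>0$. Every root satisfies $t_i\ge(1+\Gamma)z/2\ge2z$. Every coordinate $a<z$ belongs to the comb and satisfies $a\le z/\Gamma$. As $x,z\le\frac12$, we obtain
\[
\frac{|Q_\iota(a)|e^{-(x-a)^2}}{Q_\iota(z)e^{-(x-z)^2}}
\le\frac1\Gamma\cdot4\cdot2^s\cdot e^{1/4}\le\frac1{2N}.
\]
By (R2), $\sum_{a<z}|c_a|\le CN$. So the terms with $a<z$ cancel at most half of the term with $a=z$, and \eqref{eq:pos} holds again.

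The heavy atoms of the comb occur in $\Omega_1$, so $f\le0$ on them. We have $f\ge0$ on the $p$ teeth counted above, and on the hidden teeth, of which there are at least $r+4$. Thus $f$ alternates on $2(p+r+4)+1\ge s+6$ points of $[0,\delta]$. This contradicts Lemma \ref{lem:osc}.
\end{proof}

For small bandwidths, the blocks interact essentially only through the bias. For a block $B$, put
\[
g_B=\sum_{a\in B}c_ak_h(a,\cdot),\qquad q_B=\sum_{a\in B}c_a,\qquad W_B=\sum_{a\in B}|c_a|.
\]

\begin{lemma}\label{lem:dec}
Let $S\subset\Omega$, $C>0$ and $h\le K\Lambda\rho$. Let $f=g+b$ solve \eqref{eq:svc}, with $b$ either free or fixed in $[-\nu^2,\nu^2]$. Then, for every block $B$ and every $x\in B$,
\[
|f(x)-b-g_B(x)|\le\tau:=\min(C,1)\,e^{-\sigma^2/(2h^2)}.
\]
Moreover, $0\le c_a\le(2-b)_+$ for every sample point $a\in U$.
\end{lemma}

\begin{proof}
Since $h=O(\nu^{-1/d})$, the quantity $e^{-\sigma^2/(2h^2)}$ decays faster than any power of $\nu$. For an atom $a$, let
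\[
\psi_a(x)=k_h(a,x)\prod_{a'\ne a}\frac{x_1-a'}{a-a'},
\]
where the product runs over all other atoms. This function is $1$ at $a$ and $0$ at the other atoms. We have $h/|a-a'|=O(\nu^{1.3})$. So, with $\xi=(x-a)/h$, the function $\psi_a$ is a combination of a fixed number of functions $\xi_1^ie^{-\|\xi\|_2^2}$, with coefficients bounded by $\nu^{O(1)}$. These functions have norms $(i!/2^i)^{1/2}$ in $H_h$ \cite[Section 4.4]{SC}. Hence $\|\psi_a\|_h\le\nu^{O(1)}$, and $\psi_a=o(1)$ uniformly on $U$. It follows that
\[
g_1=2\sum_{\text{atoms }a}y_a\psi_a+2\sum_{a\in S\cap U}k_h(a,\cdot)
\]
satisfies $y_ag_1(a)\ge1$ on $S$, and $\|g_1\|_h\le\nu^{O(1)}$.

Compare the solution with $(g_1,0)$ if $b$ is free, and with $(1+|b|)g_1$ if $b$ is fixed. Both have zero loss, so $\|g\|_h\le\nu^{O(1)}$. Therefore
\[
\sum_a|c_a|\le\sum_ac_ag_1(a)=\langle g,g_1\rangle_h\le\nu^{O(1)}.
\]
Also $\sum_a|c_a|\le C\nu$. The other blocks thus contribute at most $\min(C,1)\nu^{O(1)}e^{-\sigma^2/h^2}\le\tau$ at $x$. Finally, if $a\in U$ and $c_a>0$, then $c_a\le g_U(a)\le1-b+\tau$ by \eqref{eq:kkt}.
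\end{proof}

\begin{proposition}\label{pro:loc}
If $(C,h)$ is error-free, then $\rho/4<h<\Lambda\rho$ and $C\ge\nu^{2.6}/(32N)$.
\end{proposition}

\begin{proof}
Lemma \ref{lem:comb} gives $h<\Lambda\rho$, so Lemma \ref{lem:dec} applies to $f=f^1_{C,h}$. Let $B$ be the bridge in (R5), and measure positions from its center. Only its two heavy atoms occur in $\Ob_1$, and their coefficients are nonpositive. Its light atoms give $f(0)\le0\le f(\pm3\rho/4)$. In particular, $b\ge-\tau$, and
\[
0\le f(3\rho/4)+f(-3\rho/4)-2f(0)
\le-W_B\bigl(e^{-\rho^2/(16h^2)}-2e^{-\rho^2/(4h^2)}\bigr)+4\tau .
\]
Suppose that $h\le\rho/4$. Then the bracket is at least $\frac12e^{-\rho^2/(16h^2)}$, and so $W_B\le8\tau e^{\rho^2/(16h^2)}=o(\min(C,1))$. By \eqref{eq:kkt}, this implies $f(\rho/2)\le-1$. But then $1\le f(3\rho/4)-f(\rho/2)\le W_B+2\tau=o(1)$, which is impossible. Hence $h>\rho/4$.

Next let $B=\{a_+,a_-\}$ be the pair and $\kappa=k_h(a_+,a_-)$. Then $1-\kappa\le16\nu^{-2.6}$. If $f(a_+)<1$, then $c_{a_+}=Cn_{a_+}$, while $|c_{a_-}|\le Cn_{a_+}/2$ by (R3). Together with $b\ge-\tau$, this gives
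\[
f(a_-)\ge Cn_{a_+}(\kappa-\tfrac12)-2\tau>0,
\]
although $a_-$ occurs in $\Omega_1$. Therefore $f(a_+)\ge1$ and $f(a_-)\le0$. We conclude that
\[
\tfrac12\le1-2\tau\le g_B(a_+)-g_B(a_-)=W_B(1-\kappa)\le16CN\nu^{-2.6}.\qedhere
\]
\end{proof}

\subsection{The sign of the bias}

In this part, $S\subset\Omega$ contains all heavy atoms, and
\begin{equation}\label{eq:win}
\rho/(4K)\le h\le K\Lambda\rho,\qquad C\ge\nu^{2.5}.
\end{equation}
The next two lemmas concern the solution of \eqref{eq:svc} for a fixed $b$ with $|b|\le\nu^{1.15}$.

\begin{lemma}\label{lem:easy}
Let $B$ be the comb, a bridge, an old atom or the pair. Then $q_B=O(1+|b|)$, and $q_B\le O(1)$ if $b\ge1$. Moreover, $W_B=O(\nu^{2.6})$ for the pair, and $W_B=O(1+|b|)$ in the other cases.
\end{lemma}

\begin{proof}
By \eqref{eq:kkt} and Lemma \ref{lem:dec},
\[
\|g_B\|_h^2+bq_B=\sum_{a\in B}c_a\bigl(g_B(a)+b\bigr)\le2W_B .
\]
If $B$ is not the pair, its shape in units of $\rho$ is fixed, and $h/\rho$ lies in a compact subset of $(0,\infty)$. Since the kernel is strictly positive definite, $\|g_B\|_h^2\ge cW_B^2$ for a constant $c>0$. Hence $W_B\le(2+|b|)/c$ and $bq_B\le2W_B-cW_B^2\le1/c$.

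The same argument applies to the pair if one of its coefficients vanishes. Otherwise $f(a_+)\le1$, $f(a_-)\ge-1$ and $g_B(a_+)-g_B(a_-)=W_B(1-\kappa)>0$, where $\kappa=k_h(a_+,a_-)$. So both values $b+g_B(a_\pm)$ lie in $[-2,2]$. This gives $W_B\le4/(1-\kappa)=O(\nu^{2.6})$ and $(1+\kappa)q_B=g_B(a_+)+g_B(a_-)=-2b+O(1)$.
\end{proof}

\begin{lemma}\label{lem:triple}
Let $B$ be a switch or the counterweight. Let $-u,0,w$ be the positions of its central atom and of the nearest atom of $S$ on each side, relative to the center and in units of $h$. Let $y_B$ be the label of the two outer ones. Then
\[
q_B=\frac{y_B}{uw}-\frac32b+O(1/\theta).
\]
Every atom of $S$ in $B$ has $y_af(a)\ge1$. A trigger that is not in $S$ has $y_af(a)\ge1-5\eta$.
\end{lemma}

\begin{proof}
Both $u$ and $w$ are of exact order $\theta$. Regard $E=f-b-g_B$ as given, and recall that $|E|\le\tau$ on $B$. Conditions \eqref{eq:kkt} on $B$ are then the optimality conditions for minimizing the strictly convex function
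\[
\frac12\Bigl\|\sum_{a\in B}c_ak_h(a,\cdot)\Bigr\|_h^2-\sum_{a\in B}c_a\bigl(y_a-b-E(a)\bigr)
\]
over the box $0\le y_ac_a\le Cn_a$. Hence they determine $g_B$. Let $\tilde g$ be the combination of the kernels at $-u,0,w$ for which $b+\tilde g+E$ equals the label at these three points. We show that $\tilde g$ satisfies the conditions.

Let $\varphi_0,\varphi_1,\varphi_2\in H_h$ be the divided differences of the kernel, as a function of its center in units of $h$, on the nodes $(0)$, $(0,-u)$ and $(0,-u,w)$. Their inner products are mixed divided differences of $e^{-(t-t')^2}$. These are within $O(\theta)$ of the corresponding Taylor coefficients at $t=t'=0$. So their Gram matrix $G$ satisfies
\[
G=\begin{bmatrix}1&0&-1\\0&2&0\\-1&0&3\end{bmatrix}+O(\theta),\qquad
G^{-1}=\frac12\begin{bmatrix}3&0&1\\0&1&0\\1&0&1\end{bmatrix}+O(\theta).
\]
Write $\tilde g=\sum_i\beta_i\varphi_i$. Then $G\beta=v$, where $v$ lists the divided differences of the prescribed values:
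\[
v_0=-b+O(1),\qquad v_1=O(1/\theta),\qquad v_2=\frac{2y_B}{uw}+o(1).
\]
Since $|b|\le\nu^{1.15}=o(\theta^{-2})$, we obtain
\[
\beta_0=\frac{y_B}{uw}-\frac32b+O(1/\theta),\qquad
\beta_1=O(1/\theta),\qquad
\beta_2=(1+o(1))\frac{y_B}{uw}.
\]
The kernel coefficients of $\tilde g$ at $-u,0,w$ are therefore
\[
\beta_2\Bigl(\frac1{u(u+w)},\ -\frac1{uw},\ \frac1{w(u+w)}\Bigr)+O(\theta^{-2}).
\]
They have the signs of the labels, and their size is of order $\theta^{-4}=\nu^{2.4}=o(C)$. Their sum is $\beta_0$, because the coefficients of $\varphi_1$ and of $\varphi_2$ sum to zero.

It remains to consider the fourth atom of a switch. The third derivative of $\tilde g$ along the axis, in units of $h$, is $O(\|\tilde g\|_h)=O(\theta^{-2})$. By the error formula for quadratic interpolation, every atom $x$ of the switch satisfies
\[
b+\tilde g(x)+E(x)=-1+\frac{2(x+u)(w-x)}{uw}+O(\theta).
\]
Note that $\theta=o(\eta)$. If the trigger is in $S$, the fourth atom is at $x=u=(1+\eta)w$. The value there is $-1-4\eta+O(\theta)<-1$, in agreement with its zero coefficient. If the trigger is not in $S$, then $w=u$, and the value at $x=u/(1+\eta)$ is at most $-1+4\eta+O(\theta)$. In all cases $\tilde g=g_B$, and the assertions follow.
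\end{proof}

\begin{proposition}\label{pro:bias}
Let $S\subset\Omega$ contain all heavy atoms, let \eqref{eq:win} hold, and let $g+b^*$ be a solution for $(S,C,h)$.
\begin{itemize}
\item[\rm(a)] If $j(S)>J$, then $b^*\le-2$.
\item[\rm(b)] If $j(S)<J$, then $20\le b^*\le\nu^{1.15}$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $A=(h/(\rho\theta))^2$. In Lemma \ref{lem:triple}, the term $y_B/(uw)$ equals $-(1+\eta)A$ for a switch whose trigger is in $S$, and $-A$ for any other switch. For the counterweight it equals $(M+\eta J)A$. Summing over all blocks, we get
\[
q(b)=\eta A\,(J-j(S))-\frac32(M+1)b+q'(b)+O(\nu^{0.6}),
\]
where $q'(b)$ collects $U$ and the blocks in Lemma \ref{lem:easy}. The factor $\eta A$ is of exact order $\nu^{1.1}$, and $\frac12\le|J-j(S)|\le M$.

For $b\in\{-2,20\}$, Lemmas \ref{lem:dec} and \ref{lem:easy} give $q'(b)=O(\nu)$. So $q(b)$ has the sign of $J-j(S)$. For $b=\nu^{1.15}$, they give $q'(b)\le O(1)$, and so $q(b)<0$. Both statements now follow from \eqref{eq:test}.
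\end{proof}

\subsection{The main result}

We first collect what happens on one regular sample.

\begin{proposition}\label{pro:stage}
Fix a design, $K\ge1$ and $\gamma\in(0,1)$. If $\nu$ is sufficiently large and $\nu\rho^d$ is sufficiently small, then the following hold for every regular sample and every validation loss.
\begin{itemize}
\item[\rm(a)] $n\CV(C,\rho)\le\frac14$ for every $C\ge\nu^3$.
\item[\rm(b)] If $n\CV(C,h)<1$, then every fold classifier $f^t_{C,h}$ is correct on $U$ and on the old atoms.
\item[\rm(c)] If $n\CV(C,h)<1$ and $C'/C,\ h'/h\in[1/K,K]$, then every solution for $(\Omega,C',h')$ is negative on at least a fraction $1-\gamma$ of the volume of $U$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Fix $t$. Let $S$ be obtained from $\Ob_t$ by deleting the teeth and the light atoms of the bridges, and let $f=g+b$ be any solution for $(S,C,\rho)$. By (R6) and Proposition \ref{pro:bias}, we have $20\le b\le\nu^{1.15}$. Since $g$ also solves the problem with this $b$ fixed, Lemmas \ref{lem:easy} and \ref{lem:triple} apply. We claim that $yf\ge1$ on $U$ and on all atoms other than the triggers outside $S$.

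On $U$, we have $f\ge b-\tau$. The switches and the counterweight are covered by Lemma \ref{lem:triple}. For the blocks in Lemma \ref{lem:easy} we have $W_B<C$, so \eqref{eq:kkt} covers their atoms in $S$. This leaves the teeth and the light atoms of the bridges.

In the comb and in the bridges, all coefficients are nonpositive. A nonzero one satisfies $|c_a|\le-g_B(a)\le b+2$ by \eqref{eq:kkt}. A tooth is at distance at least $(\Gamma-1)\rho$ from each heavy atom of the comb, so there
\[
f\ge b-(b+2)(m+1)e^{-(\Gamma-1)^2}-\tau\ge1.
\]
In a bridge, a heavy atom with zero coefficient would have $f\ge b-(b+2)/e-\tau>0$, which we have excluded. So $f=-1$ at both heavy atoms, and both coefficients equal $-(b+1)/(1+e^{-1})+O(\tau)$. Now
\[
\frac{2e^{-1/4}}{1+e^{-1}}>1.1\qquad\text{and}\qquad\frac{e^{-1/16}+e^{-25/16}}{1+e^{-1}}<0.85 .
\]
Hence $f\le b-1.1(b+1)\le-1$ at the center of the bridge, and $f\ge b-0.85(b+1)\ge1$ at its positive atoms. This proves the claim.

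The deleted points have zero hinge loss under $f$. So the problems for $S$ and for $\Ob_t$ have the same optimal value, and every solution for $\Ob_t$ is also a solution for $S$. The claim therefore holds for $f^t_{C,\rho}$. Only triggers contribute to the CV error, and Lemma \ref{lem:triple} gives $n\CV(C,\rho)\le5\eta N\le\frac14$.

(b) If $n\CV(C,h)<1$, then $(C,h)$ is error-free. By Proposition \ref{pro:loc}, it satisfies \eqref{eq:win}. By (R6) and Proposition \ref{pro:bias}, each fold classifier has $20\le b\le\nu^{1.15}$. It is thus at least $b-\tau>0$ on $U$. At an old atom, Lemma \ref{lem:easy} gives $|c_a|<C$, and so $y_af(a)\ge1$.

(c) By Proposition \ref{pro:loc}, the pair $(C',h')$ also satisfies \eqref{eq:win}. By (R6) and Proposition \ref{pro:bias}, a solution $f$ for $(\Omega,C',h')$ has $b\le-2$. Put $Z(x)=\sum_{a\in\Omega\cap U}k_{h'}(a,x)$. For $x\in U$, Lemma \ref{lem:dec} gives
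\[
f(x)\le b+(2-b)Z(x)+\tau\le|b|\,(2Z(x)-1)+\tau .
\]
This is negative whenever $Z(x)\le\frac14$. Since $\int_{\R^d}Z\le\nu(\sqrt\pi h')^d=O(\nu\rho^d)$, the set where $Z>\frac14$ has volume $O(\nu\rho^d)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $\varepsilon\in(0,1)$, and let $h_n>0$ satisfy $\liminf_nnh_n^d=0$. There are a distribution $P$ on $[0,1]^d\times\{\pm1\}$ with $R^*=0$ and sample sizes $n_1<n_2<\cdots$ with the following property. Take any $T\ge2$, any $K\ge1$, any validation loss, and any search sets $\Theta_n\subset(0,\infty)^2$ such that $\Theta_n$ contains a pair $(C,h_n)$ with $C\ge n^3$. Then, almost surely and for all choices made in Algorithm \ref{alg}, we have along $n=n_l$
\begin{equation}\label{eq:concl}
\CV(\widehat C,\widehat h)\to0,\qquad
\max_tR\bigl(f^t_{\widehat C,\widehat h}\bigr)\to0,\qquad
\liminf_{l\to\infty}R(\widehat f)\ge1-\varepsilon .
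\end{equation}
\end{theorem}

\begin{proof}
We construct the stages $l=1,2,\dots$ in turn, with $n_0=1$. At stage $l$, the old atoms are all atoms of the earlier stages. Apply Lemma \ref{lem:prob} with $\gamma=2^{-l}$ and $\Tb=l+1$, and choose centers to complete the design. Take $\nu=n$ and $\rho=h_n$, where $n=n_l>n_{l-1}$ is so large, and $nh_n^d$ so small, that
\begin{itemize}
\item[(i)] Proposition \ref{pro:stage} applies with $\gamma=2^{-l}$ and with $l+1$ in place of $K$;
\item[(ii)] $\Tb L/n\le\varepsilon2^{-l}/n_{l-1}$;
\item[(iii)] for each $T\le\Tb$, with probability at least $1-2^{-l}$, every fold contains all old atoms and meets a given set of mass at least $1-\varepsilon$.
\end{itemize}
Condition (iii) can be met because the masses of the old atoms are already fixed. Give the new atoms the masses specified before Lemma \ref{lem:prob}.

By (ii), the atoms of all stages have total mass at most $\varepsilon$. Spread the remaining mass uniformly over $U$, with label $+1$. This defines $P$. The label is a function of $x$, so $R^*=0$.

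Fix $T$ and $K$, and let $l\ge\max(T,K)$. By (ii), the sample of size $n_l$ contains an atom of a later stage with probability at most $n_l\sum_{i>l}2^{-i}/n_{i-1}\le2^{-l}$. Together with (ii), (iii) and Lemma \ref{lem:prob}, this shows that it is regular with probability at least $1-4\cdot2^{-l}$. By the Borel--Cantelli lemma, almost surely it is regular for all large $l$.

For such $l$, Proposition \ref{pro:stage}(a) and Step 1 give $n\CV(\widehat C,\widehat h)\le\frac34$. By part (b), the risk of each fold classifier is at most the mass of the stages $l,l+1,\dots$, which tends to zero. By part (c), $R(\widehat f)\ge(1-\varepsilon)(1-2^{-l})$.
\end{proof}

If the search is unrestricted, the number of folds and the rescaling may depend on $n$.

\begin{theorem}\label{thm:grow}
Let $d\ge1$ and $\varepsilon\in(0,1)$, and let $K_n\ge1$ be any sequence. There are a distribution $P$ with $R^*=0$ and sample sizes $n_1<n_2<\cdots$ with the following property. Run Algorithm \ref{alg} with $K=K_n$, with $T_n$ folds, where $2\le T_n\le n^{1/7}$ for large $n$, with any validation loss, and with any search sets that contain the grid $\{(2^i,2^{i'}):i,i'\in\mathbb Z\}$. Then \eqref{eq:concl} holds almost surely along $n=n_l$.
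\end{theorem}

\begin{proof}
We only change the order of the choices at stage $l$. Put $\Tb=\lfloor n^{1/7}\rfloor$. The constant $A_0$ in Lemma \ref{lem:prob} does not depend on $\Tb$, so $\Tb L/n=O(n^{-1/7}\log n)$. Each fold has at least $n^{6/7}/2$ points. We can therefore first choose $n=n_l$ to satisfy (ii) and (iii), and then fix the design. Next we choose $\nu\ge n$ large, and then a small power of two $\rho$, so that Proposition \ref{pro:stage} applies with $K=K_n$ and $\gamma=2^{-l}$. The grid contains a pair $(C,\rho)$ with $C\ge\nu^3$. The rest of the proof is unchanged.
\end{proof}

\begin{remark}
Adding $b^2/2$ to \eqref{eq:svc} gives the bias-free model of \cite{LLZ} in the feature space of the kernel $1+k_h$. Theorems \ref{thm:main} and \ref{thm:grow} hold for this model too, with two changes in the proofs. In \eqref{eq:test}, $q(b)$ is replaced by $q(b)-b$, which has the same sign at the three values used in Proposition \ref{pro:bias}. In Lemma \ref{lem:comb}, we now have $\sum_ac_a=b$. Both labels still carry a nonzero coefficient, since otherwise $f$ would have one strict sign everywhere and $(C,h)$ would not be error-free.
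\end{remark}

\section{A safe search region}\label{sec:safe}

In this section, $\ell(u)=(1-u)_+$, and $\bar\ell=\min(\ell,2)$ is its clipped version. We show that the bandwidth scale in Theorem \ref{thm:main} is nearly optimal. The proof rests on two lemmas. The first is a standard exchange argument, which links the retrained classifier to the CV error.

\begin{lemma}\label{lem:train}
If $C'\ge C$ and $f$ is a solution for $(\Omega,C',h)$, then $\frac1n\sum_{(x,y)\in\Omega}\ell(yf(x))\le\CV(C,h)$.
\end{lemma}

\begin{proof}
Let $V_t$ be the total hinge loss on $\Omega_t$, and let $F_t$ be the objective in \eqref{eq:svc} for $(\Ob_t,C,h)$. A solution $f_0$ for $(\Omega,C,h)$ minimizes $F_t+CV_t$, while $f^t_{C,h}$ minimizes $F_t$. Adding the two optimality inequalities gives $V_t(f_0)\le V_t(f^t_{C,h})$. Summing over $t$ proves the case $C'=C$. If $C'>C$, adding the optimality inequalities for $f$ and $f_0$ gives $(C'-C)\sum_t(V_t(f)-V_t(f_0))\le0$.
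\end{proof}

\begin{lemma}\label{lem:unif}
Let $1\le B_n\le n^{O(1)}$ and $nh_n^d/(\log n)^{d/2}\to\infty$. Let $\mathcal F_n$ consist of all $g+b$ with $b\in\R$ and $\|g\|_h\le B_n$ for some $h\ge h_n$. Then, for every $P$, almost surely
\[
\sup_{f\in\mathcal F_n}\Bigl|\frac1n\sum_{(x,y)\in\Omega}\bar\ell(yf(x))-\mathbb E\,\bar\ell(yf(x))\Bigr|\to0 .
\]
\end{lemma}

\begin{proof}
By the reproducing property, a derivative of $g$ of order $p$ in a unit direction is bounded by
\[
\|g\|_h\,h^{-p}\sqrt{(2p)!/p!}\le B_n(2/h_n)^p\sqrt{p!}\,.
\]
Take $p=\lceil\log_2(nB_n)\rceil$, and divide $[0,1]^d$ into $O(1+(h_n\sqrt p)^{-d})$ cubes of diameter at most $h_n\sqrt p/8$. Since $p!\ge(p/e)^p$, a Taylor polynomial of degree $p-1$ approximates $g$ on each cube within $B_n(\sqrt e/4)^p\le1/n$. So every $f\in\mathcal F_n$ is uniformly within $1/n$ of a fixed linear space of piecewise polynomials, of dimension
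\[
D_n=O\bigl((\log n)^d+h_n^{-d}(\log n)^{d/2}\bigr)=o(n).
\]
As $f$ ranges over this space, the functions $\bar\ell(yf(x))$ form a bounded VC-subgraph class of index $O(D_n)$, because $\bar\ell$ is monotone. The expected supremum over this class is therefore $O(\sqrt{D_n/n})$ \cite[Sections 2.6 and 2.14]{VW}. McDiarmid's inequality and the Borel--Cantelli lemma give almost sure convergence. As $\bar\ell$ is $1$-Lipschitz, the same holds for $\mathcal F_n$.
\end{proof}

\begin{theorem}\label{thm:safe}
Fix $T\ge2$, $K\ge1$ and $\alpha>0$. Let $\Theta_n\subset(0,n^\alpha]\times[h_n,\infty)$, where
\[
nh_n^d/(\log n)^{d/2}\to\infty .
\]
Suppose that, for large $n$, the set $\Theta_n$ contains a pair $(C_n^\circ,h^\circ)$ with $h^\circ$ fixed, $nC_n^\circ\to\infty$ and $C_n^\circ\log n\to0$. Run Algorithm \ref{alg} with the hinge validation loss, $h'=\widehat h$ and $\widehat C\le C'\le K\widehat C$. Then $R(\widehat f)\to R^*$ almost surely, for every distribution $P$ on $[0,1]^d\times\{\pm1\}$.
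\end{theorem}

\begin{proof}
We use two known facts \cite{Zh,SC}. Every measurable $f$ satisfies
\begin{equation}\label{eq:zhang}
R(f)-R^*\le\mathbb E\,\bar\ell(yf(x))-2R^*,
\end{equation}
and the infimum of $\mathbb E\,\ell(yg_0(x))$ over $g_0\in H_{h^\circ}$ equals $2R^*$.

We first show that $\limsup_n\CV(C_n^\circ,h^\circ)\le2R^*$ almost surely. If only one label has positive probability, the CV error is zero. Otherwise, both labels eventually occur in every training set. Comparison with the zero function shows that the fold classifiers have $\|g\|_{h^\circ}\le B^\circ:=(2nC_n^\circ)^{1/2}$. They also have $|b|\le1+B^\circ$, since otherwise decreasing $|b|$ would decrease the loss. On this class, the Rademacher bound for kernel classes \cite{BM} and McDiarmid's inequality apply. They show that, almost surely, the mean hinge loss on each fold and on each training set differs from its expectation by at most
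\[
O\bigl((1+B^\circ)\sqrt{(\log n)/n}\bigr)=o(1),
\]
uniformly over the class. For any $g_0\in H_{h^\circ}$, the mean training loss of the $t$-th fold classifier exceeds that of $g_0$ by at most $\|g_0\|_{h^\circ}^2/(2C_n^\circ|\Ob_t|)=o(1)$. The claim follows.

By Step 1 and Lemma \ref{lem:train}, the mean hinge loss of $\widehat f$ on $\Omega$ is at most $2R^*+o(1)$. Comparison with the zero function shows that $\widehat f\in\mathcal F_n$ with $B_n=(2Kn^{\alpha+1})^{1/2}$. Lemma \ref{lem:unif} now gives $\mathbb E\,\bar\ell(y\widehat f(x))\le2R^*+o(1)$, where the expectation is over a new point $(x,y)$. Inequality \eqref{eq:zhang} completes the proof.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:safe} together determine the critical exponent.

\begin{corollary}\label{cor}
Let $\beta>0$, and let $\Theta_n$ be the box $[n^{-1},2n^3]\times[n^{-\beta},1]$ or the set of its points whose coordinates are powers of two. For fixed $T$, consider hinge-loss cross-validation followed by retraining with $h'=\widehat h$ and with $C'=\widehat C$ or $C'=\frac T{T-1}\widehat C$. This procedure is universally consistent if $\beta<1/d$, and it is not if $\beta>1/d$.
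\end{corollary}

\begin{remark}
On the grid in Corollary \ref{cor}, the selected fold classifiers are universally consistent for every $\beta>0$. Indeed, the grid has $O(\log^2n)$ points. Hoeffding's inequality, applied conditionally on each training set, shows that the weighted average of the clipped risks $\mathbb E\,\bar\ell(yf^t_{\widehat C,\widehat h}(x))$ is at most $\CV(\widehat C,\widehat h)+o(1)\le2R^*+o(1)$. Each of them is at least $2R^*$, and \eqref{eq:zhang} applies. For $\beta>1/d$, consistency is thus lost in the retraining step alone.
\end{remark}

\section{The linear model}\label{sec:linear}

We now turn to the model of \cite{LLZ}, in which $C$ is the only hyperparameter and the classifier $x\mapsto w^\top x$ solves
\begin{equation}\label{eq:lin}
\min_w\ \frac12\|w\|_2^2+C\sum_{(x,y)\in S}(1-y\,w^\top x)_+ .
\end{equation}
In the next result, the distribution and the dimension depend on $n$. In return, it excludes every rule for choosing the final $C$, including data-dependent ones.

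\begin{theorem}\label{thm:linear}
Let $T\ge2$ and $\varepsilon\in(0,1)$. For every sufficiently large $n$, there is a finitely supported distribution, separable by a hyperplane through the origin, such that the following hold with probability at least $1-\varepsilon$.
\begin{itemize}
\item[\rm(a)] For every $C\ge n$, all $T$ fold classifiers have risk zero.
\item[\rm(b)] For every $C>0$, the classifier trained on $\Omega$ has risk at least $1-\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $D=\lceil n^2/\varepsilon\rceil$, and let $v,e_0,e_1,\dots,e_D$ be orthonormal. Let $J$ be a half-integer nearest to $\frac{\varepsilon n}4(1-\frac1{2T})$, and put $\beta=J/(J+1)$. Draw $y$ uniformly from $\{\pm1\}$ and $i$ uniformly from $\{1,\dots,D\}$, and set $x=yz$, where
\[
z=\begin{cases}
e_0/\sqrt n&\text{with probability }\varepsilon/4,\\
v+e_i&\text{with probability }\varepsilon/4,\\
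\lambda(\beta e_0/\sqrt n-v)+e_i&\text{with probability }1-\varepsilon/2 .
\end{cases}
\]
The number $\lambda>0$ is chosen last. The vector $e_0+e_1+\dots+e_D$ separates the distribution.

Let $N_0(S)$ and $N_1(S)$ count the points of the first and second kind in $S$. For large $n$, with probability at least $1-\varepsilon$, all indices $i$ in the sample are distinct and
\[
N_0(\Ob_t)\ge1,\qquad 1\le N_1(\Ob_t)<J<N_1(\Omega)\qquad\text{for all }t .
\]
We work on this event. Put $s(w)=\beta\,w^\top e_0/\sqrt n-w^\top v$. A point of the third kind has margin $\lambda s(w)+w^\top e_i$. For a solution of \eqref{eq:lin}, we have $w^\top e_i\ge0$, with equality if $i$ does not occur in the sample.

At $\lambda=0$, the three kinds of points span orthogonal subspaces, so \eqref{eq:lin} splits and gives
\[
\frac{w^\top e_0}{\sqrt n}=\min\Bigl(\frac{CN_0}n,1\Bigr),\qquad
w^\top v=\min\Bigl(CN_1,\frac{N_1}{N_1+1}\Bigr).
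\]
For a training set and $C\ge n$, this yields $w^\top e_0=\sqrt n$, $w^\top v\ge\frac12$ and $s(w)=\beta-\frac{N_1}{N_1+1}>0$. For $\Omega$ and any $C>0$, it yields
\[
s(w)\le-\Bigl(\frac{N_1}{N_1+1}-\beta\Bigr)\min(C,1)<0 .
\]

We show that these signs persist for small $\lambda$, uniformly in $C$. Merge repeated vectors $z$, and let $G_\lambda$ be the Gram matrix of the distinct ones. Then $G_0$ is positive definite. The dual solution $\alpha_\lambda$ minimizes $\frac12\alpha^\top G_\lambda\alpha-\mathbf 1^\top\alpha$ over a box that does not depend on $\lambda$. Adding the two variational inequalities gives $(G_\lambda\alpha_\lambda-G_0\alpha_0)^\top(\alpha_\lambda-\alpha_0)\le0$. Hence
\[
\|\alpha_\lambda-\alpha_0\|_2=O(\lambda)\|\alpha_0\|_2=O(\lambda)\min(C,1),
\]
with constants that depend on $n$ but not on $C$. So $w$ also changes by $O(\lambda)\min(C,1)$. There are finitely many possible samples, and therefore one small $\lambda>0$ preserves all the signs.

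This proves (a). The classifier trained on $\Omega$ misclassifies every point of the third kind whose index is not in the sample. These points have mass at least $(1-\varepsilon/2)(1-n/D)\ge1-\varepsilon$, which proves (b).
\end{proof}

\section{Conclusion}\label{sec:concl}

Solving the cross-validation problem for Gaussian SVC to global optimality does not make the retrained classifier universally consistent. The CV error can describe the fold classifiers correctly while the final classifier is wrong on almost all the population. With the hinge validation loss and a polynomially bounded penalty, a bandwidth floor slightly above $n^{-1/d}$ restores consistency. Both restrictions are box constraints in the upper-level problem.

Our counterexample uses atoms, and it fails along a subsequence of sample sizes. We do not know whether the failure can occur for distributions with a density, or for leave-one-out cross-validation. It also remains open to close the factor $\sqrt{\log n}$ between Theorems \ref{thm:main} and \ref{thm:safe}, and to find an analogue of Theorem \ref{thm:safe} for the misclassification loss.

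\end{document}
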